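# Incentivized Exploration of Stable Matchings: Rotations Determine the Minimax Rate under Independent Priors and a Rare Pilot Study

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform repeatedly matches myopic agents and arms. Each pair has an unknown quality that both partners enjoy, and each side has its own known tastes. Every proposed matching must be stable given what the participants can infer. We determine how quickly the platform can approach a matching that is stable for the *true* qualities. We assume independent priors, and we allow a secret pilot study that takes place with an arbitrarily small probability $\delta$.

Suppose that the market has at most $r$ rotations under every feasible belief. The best worst-case instability after $T$ steps is then $T^{-1/\max\{2,r+1\}}$. For $r\ge2$, the minimax cumulative instability is $T^{r/(r+1)}$. Both rates are tight up to factors polynomial in the market size, $\log T$ and $\log(1/\delta)$. Thus markets with shared utility reach a given accuracy at the unconstrained rate, while opposed tastes produce the regret exponents $2/3,3/4,4/5,\dots$ and delays exponential in the market size. The lower bounds also hold with private messages.

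## 1 Introduction

A job platform cannot stop an applicant and an employer from signing with each other if both prefer that to its proposal. Its proposals therefore have to be stable in the sense of Gale and Shapley [1962]. But the platform learns only from matches that take place. A matching can look stable forever because the pair that would block it is never tried.

Anonymous [2024] proposed using the platform's information advantage to make both sides of such a market explore. That paper treats two types on each side, a utility shared by the two partners, and priors that satisfy a "fighting chance" condition. It leaves larger markets open. We ask what two-sided incentives cost in a market of any size, whose two sides need not agree.

The answer depends on an effect that a single decision-maker does not exhibit. If good news makes an option her favorite, she tries it. In a market, good news about a pair can upset the current matching *without that pair being matched*, because the market moves to another stable matching instead. Each rotation, meaning each step in the lattice of stable matchings, can absorb one piece of news in this way. With $r$ rotations, the platform may need good news about $r+1$ pairs at once. We show that it never needs more, and that this count determines the learning rate.

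**Overview of results.** Assume independent priors and a pilot study of probability $\delta\le1/2$. The table gives the minimax rates over markets with at most $r$ rotations and at most $N$ participants per side, where $N\ge\max\{2,2r+1\}$. Factors polynomial in $N$, $\log T$ and $\log(1/\delta)$ are omitted.

| Rotations | Instability at step $T$ | Regret over $T$ steps |
|---|---|---|
| $r\le1$, including shared utility | $T^{-1/2}$ | between $T^{1/2}$ and $T^{2/3}$ |
| $r\ge2$ | $T^{-1/(r+1)}$ | $T^{r/(r+1)}$ |

1. The upper bounds (Theorem 3.1) use broadcasts and are exactly Bayesian stable at every step. They need no fighting chance condition and contain no prior-dependent constant.
2. The lower bounds (Theorem 4.1) allow private messages. They also give markets whose unknown qualities are fair coins and whose learning takes $2^{\Omega(N)}$ steps. Without the stability constraint, regret $\widetilde O(\mathrm{poly}(N)\sqrt T)$ is attainable [Jagadeesan et al., 2021].
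3. Neither assumption can be dropped. Without independence, or without the pilot, worst-case regret is linear even for shared utility (Proposition 4.2).

## 2 Preliminary

**Notation.** We write $x_+=\max\{x,0\}$. A market has at most $N$ agents, at most $N$ arms, and a nonempty set $E$ of admissible (agent, arm) pairs. Fresh copies of all participants arrive at each step $t=1,\dots,T$.

**Reward formulation and Bayesian priors.** Pair $e$ has a quality $\mu_e\in[0,1]$, drawn once from a known prior. The qualities are independent, and their priors are otherwise arbitrary. Whenever $e$ is matched, the platform observes a reward with mean $\mu_e$ and 1-sub-Gaussian noise. Rewards are independent given $\mu$, and the law of a reward of $e$ is a known function of $\mu_e$.

**Preferences.** At a quality vector $y$, pair $e$ gives its agent $y_e+\alpha_e$ and its arm $y_e+\beta_e$. The tastes $\alpha_e,\beta_e\in[0,2]$ are known. Shared utility is the case $\alpha=\beta=0$. An unmatched participant gets $0$.

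Let $u_v(M,y)$ be the utility of participant $v$ in matching $M$. A pair *blocks* $M$ at $y$ if both its members strictly gain from it. The *instability* of $M$ is

$$I(M,y)=\max_{e=(i,j)\in E}\Big(\min\{y_e+\alpha_e-u_i(M,y),\ y_e+\beta_e-u_j(M,y)\}\Big)_+\in[0,3].$$

We call $M$ *stable at $y$* if $I(M,y)=0$. The *regret* of a policy that proposes $M_1,\dots,M_T$ is $\sum_t\mathbb E\,I(M_t,\mu)$. We often use the following immediate fact.

> **Monotonicity.** A stable matching stays stable if the qualities of its own pairs rise and those of other pairs fall.

**Rotations.** Let $\mathcal B$ be the product over $e$ of the smallest closed interval containing the support of $\mu_e$. Every posterior mean lies in $\mathcal B$. At $y\in\mathcal B$, make preferences strict by breaking ties with one fixed order on $E$ and ranking every partner above being unmatched. Monotonicity also holds for these strict preferences, and a matching that is stable for them is stable at $y$.

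Order the stable matchings of the strict preferences by the agents' unanimous preference. The market has *height at most $r$* if, for every $y\in\mathcal B$, every chain in this order has at most $r+1$ elements. Equivalently, there are always at most $r$ rotations [Irving and Leather, 1986]. Shared utility gives height $0$: the top-ranked pair must be matched, and the rest follows by induction.

We use two classical facts about strict preferences. Some stable matching is weakly best for all agents [Gale and Shapley, 1962]. All stable matchings match the same participants [Gale and Sotomayor, 1985].

**Incentive-compatibility.** The platform commits to a policy. At step $t$ it chooses $M_t$ and sends each participant a message that includes their assigned partner, if any. Participants know the prior, the policy and $t$, but do not observe earlier steps.

**Definition 2.1** (Bayesian stability). *A policy is Bayesian stable if, at every step and almost surely, no pair $(i,j)$ blocks $M_t$ at the vector $\mathbb E[\mu\mid\text{messages of }i\text{ and }j]$. A broadcast policy sends everyone the same message.*

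Participants follow Bayesian stable policies. Anonymous [2024] instead requires each participant to prefer the recommended partner to all others, including those who would refuse. That condition can exclude every perfect matching even when $\mu$ is known, for instance when two agents have the same strict favorite. Definition 2.1 counts only deviations to which both sides consent.

**Assumption 2.2** (Rare pilot). *Fix $\delta\in(0,1/2]$. With probability at most $\delta$, independently of $\mu$ and unseen by the participants, the platform may buy reward samples before step 1.*

Our lower bounds allow a pilot that reveals $\mu$ exactly. Our policies buy $O(T)$ samples per pair when the pilot occurs. Taking $\delta=(NT)^{-3}$ thus makes the expected number of purchased samples vanish, at a logarithmic cost in the bounds.

## 3 Incentivized exploration for markets of height $r$

Let $L=\lceil\log_2(1/\delta)\rceil$ and

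$$\psi_m=N^2(\ln T)^{5/2}\,(N^2L/T)^{1/m}.$$

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds under Assumption 2.2, for every $T\ge3$ and every market with independent priors and height at most $r$.*

*(a) With $m=\max\{2,r+1\}$, some Bayesian stable broadcast policy has $\mathbb E\,I(M_T,\mu)\le C\psi_m$.*

*(b) With $m=\max\{3,r+1\}$, some Bayesian stable broadcast policy has regret at most $CT\psi_m$.*

We first describe which samples to collect, and then how to collect them stably. Proofs are in Appendix C.

### 3.1 Choosing what to explore

For vectors $y\le z$ and a set $F\subseteq E$, let $y^F$ equal $z$ on $F$ and $y$ elsewhere. Think of $y$ as current beliefs and of $z$ as optimistic ones.

**Lemma 3.2.** *Let the market have height at most $r$, let $y\le z$ lie in $\mathcal B$, and put $R=\{e:z_e>y_e\}$. At least one of the following holds.*

*(i) Some matching disjoint from $R$ is stable at $z$.*

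*(ii) There are a set $F\subseteq R$ with $1\le|F|\le r+1$ and a matching $Q\supseteq F$ that is stable at $y^F$.*

In case (i) we have a matching that withstands optimism about every pair. In case (ii), persuading the market about $r+1$ pairs is enough to sample uncertain ones.

Fix an accuracy $\epsilon\in(0,1/2]$. Let $J$ be the least integer with $2^J-1\ge\epsilon^{-2}$. For $0\le j\le J$, set

$$\gamma=\frac{\epsilon}{2J},\qquad \theta_j=\epsilon-j\gamma,\qquad s_j=\sqrt{\frac{32}{2^j}\ln\frac{2J}{\epsilon\gamma^3}},\qquad \kappa_j=\frac{\gamma}{4s_j}.$$

Then $2^J\le4\epsilon^{-2}$, $\theta_j\ge\gamma$, $s_j\ge\gamma$ and $\kappa_j\le1/4$.

Imagine a table with one row of rewards for each pair. Pair $e$ is at *level* $j$ if the first $2^j-1$ entries of its row have been revealed. Let $\nu_{e,j}$ be the posterior mean of $\mu_e$ given these entries, and define the bad event

$$B_e=\{|\mu_e-\nu_{e,j}|>s_j\text{ for some }j\le J\}.$$

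A *record* $H$ lists the current levels $\ell_e$ and the revealed entries. Write $\nu(H)=(\nu_{e,\ell_e})_{e\in E}$.

---

**Algorithm 1: Exploration plan**

**Input:** accuracy $\epsilon$ and a matching $M^\circ$ that is stable at $\mathbb E\mu$.

Start with the pairs of $M^\circ$ at level $J$ and all others at level $0$. Repeat the following, where $H$ is the current record.

1. If $\Pr[B_e\mid H]>\gamma^3$ for some $e$, stop and output a matching that is stable at $\nu(H)$.
2. Let $z_e$ be the least number $z\ge\nu_e(H)$ with $\mathbb E[(\nu_{e,J}-z)_+\mid H]\le\epsilon$. Apply Lemma 3.2 with $y=\nu(H)$. If case (i) holds, stop and output its matching.
3. Otherwise take $F,Q$ from case (ii). Keeping $z$ and $\ell$ fixed, define for $e\in F$ and $0\le j\le J$
$$U_{e,j}=\mathbb E\big[(\nu_{e,J}-z_e)_+\ \big|\ \text{row }e\text{ up to level }\max\{j,\ell_e\}\big],$$
$$A_j=\{U_{e,i}\ge\theta_i\text{ for all }e\in F\text{ and }i\le j\}.$$
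4. Run one *experiment*: for $j=0,\dots,J-1$, as long as $A_j$ holds, raise to level $j+1$ every pair of $F$ that is at level $j$.

---

Every $e\in F$ has $\ell_e<J$, and $U_{e,j}=\epsilon$ for $j\le\ell_e$. Hence $F\cap M^\circ=\emptyset$, and each experiment raises at least one level. There are at most $N^2J$ experiments.

The next lemma compares the good news in a completed experiment with the deficit of an unfinished one.

**Lemma 3.3.** *Suppose an experiment starts at record $H$, and let $m\ge|F|$. Conditionally on $H$, for all $e\in F$ and $j<J$,*

$$\mathbb E[\mathbf 1_{A_J}(\mu_e-z_e)]\ \ge\ \gamma\max\big\{\Pr[A_J],\ \kappa_j^{m-1}\Pr[A_j]\big\},\tag{1}$$

$$\mathbb E[\mathbf 1_{A_j}(z_e-\mu_e)]\ \le\ 2s_j\Pr[A_j].\tag{2}$$

The lemma lets stage $j$ collect its $2^j$ samples at rate $\kappa_j^m$. Early stages are slow but need few samples, and late stages need many samples but are fast. Up to logarithms, stage $j$ takes $\epsilon^{-m}2^{j(1-m/2)}$ steps, which is at most $\epsilon^{-m}$ when $m\ge2$.

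### 3.2 Carrying out the plan with hidden exploration

The platform secretly draws $Z$ uniformly from $[0,1]$. If $Z\le2^{-L}$, it runs the pilot and buys the whole table. Otherwise it fills the rows of the table with rewards that it decides in advance to *keep*, and it discards all other rewards. In both cases the run of Algorithm 1 is a function of the table alone. The value of $Z$ affects only when the platform learns that run.

Fix $m\ge\max\{2,r+1\}$. Put $D_j=\lceil\kappa_j^{-m}\rceil$ and $\phi_j=1/(\kappa_jD_j)\le1/4$.

---

**Algorithm 2: One epoch**

Propose $M^\circ$ for $2^J-1$ steps, revealing nothing else, to bring its pairs to level $J$.

**For** each experiment number $k=1,\dots,N^2J$, let $H$ be the record after $k-1$ experiments, or the final record if the plan has stopped.

**For** each *wave* $q=2^{-L},2^{1-L},\dots,1/2$ within that experiment, call the platform *informed* if $Z\le q$ and *learning* if $q<Z\le2q$.

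**For** each *stage* $j=0,\dots,J-1$ within that wave, use $D_j$ blocks of $2^j$ steps, and secretly choose one block uniformly. At each step, send one of three broadcasts.

- **Trial.** If the plan stops at $H$, let $X$ be the empty event. Otherwise let $X$ be the event that either
  - the platform is informed, $A_J$ holds, and a fresh coin of bias $c=\min\{1,\phi_j/\Pr[A_J\mid H]\}$ comes up heads; or
  - the platform is learning, $A_j$ holds, and the current block is the chosen one.

  On $X$, broadcast ("trial", $H$) and propose $Q$. A learning platform keeps the rewards needed for stage $j$.
- **Filler.** Outside $X$, with probability $(\phi_j-\Pr[X\mid H])/(1-\Pr[X\mid H])$, broadcast ("filler", $H$). Propose a matching that is stable at $\mathbb E[\mu\mid H,X^c]$.
- **Default.** Otherwise broadcast "default" and propose $M^\circ$.

**Output** the matching $M^+$ returned by Algorithm 1.

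---

Each wave doubles the probability that the platform has completed the experiment. The filler makes the default message independent of $H$, which keeps $M^\circ$ stable while the platform explores.

**Proposition 3.4.** *Let $\Lambda=\ln(1/\epsilon)$. Algorithm 2 is Bayesian stable. For an absolute constant $C_0\ge1$:*

1. *Its length is deterministic and at most $N^2L\,(C_0\Lambda^{5/2}/\epsilon)^m$.*
2. *Its regret is at most its length times $\mathbb E\,I(M^\circ,\mu)$, plus $C_0N^2L\Lambda^{5/2}\epsilon^{-2}$.*
3. *The output $M^+$ is stable at the posterior mean given the final record, and $\mathbb E\,I(M^+,\mu)\le5N^2\epsilon$.*

## 4 Lower bounds

**Theorem 4.1.** *Fix $T\ge1$. Allow private messages and a pilot of probability at most $1/2$.*

*(a) For every $r\ge1$ there is a market with $2r+1$ agents, $2r+1$ arms, independent priors and height at most $r$ in which every Bayesian stable policy satisfies*

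$$\mathbb E\,I(M_t,\mu)\ \ge\ \frac{(8T)^{-1/(r+1)}}{8(r+1)}\qquad\text{for all }t\le T.$$

*This holds even with noiseless rewards.*

*(b) There is a market with one agent, two arms, shared utility, independent priors and Gaussian noise in which every policy has $\mathbb E\,I(M_t,\mu)\ge1/(16\sqrt T)$ for all $t\le T$.*

As usual for minimax bounds, the prior depends on $T$. For $r\ge2$ and $T=2^{r-2}$, the unknown qualities in (a) are fair coins. Expected instability then stays at least $1/(16(r+1))$ for $2^{\Omega(N)}$ steps.

**Proposition 4.2.** *Consider shared utility.*

*(a) Without the pilot, there is a market with independent priors in which every Bayesian stable policy has regret at least $T/8$.*

*(b) With the pilot, for every $T$ there is a market with a correlated prior in which every Bayesian stable broadcast policy has regret at least $T/25$.*

## 5 Conclusion and Future Work

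For independent priors and a rare pilot, the height of the lattice of stable matchings determines the worst-case speed of stable learning. Our bounds on the instability at step $T$ have the right exponent for every $r$. Our regret bounds have it for $r\ge2$. For $r\le1$ we have not closed the gap between $T^{1/2}$ and $T^{2/3}$.

Our policies use exact posterior calculations, and we make no claim about their running time. Proposition 4.2 rules out a uniform guarantee for broadcast policies over all correlated priors. It leaves room for structured classes, such as suitable priors for the low-rank bilinear rewards of Anonymous [2024].

## A Related Work

**Incentivized exploration.** The model originates with Kremer et al. [2014]. We take the device of hiding exploration among justified recommendations from Mansour et al. [2015]. We take geometric growth of the explored probability from Sellke and Slivkins [2021], who show that incentives cost a single decision-maker only a prior-dependent warm start. Hu et al. [2022] treat combinatorial semi-bandits in which one user chooses the whole action.

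Mansour et al. [2016] allow several interacting agents. They obtain logarithmic regret for finite state spaces and unilateral deviations, with prior-dependent constants and against a strictly incentive-compatible benchmark. The closest work to ours is Anonymous [2024], which also suggests buying initial samples. Its incentive constraint and regret notion differ from ours, so our lower bounds do not contradict its stated rate.

**Two-sided matching markets.** Liu et al. [2020] and Jagadeesan et al. [2021] learn stable outcomes through optimism, without requiring the proposals made along the way to be stable. Our $I$ is within a factor $N$ of the latter's instability measure for non-transferable utility. Pairs that upset a matching without ending up matched are related to the interrupters of Kesten [2010]. Our optimistic values $z_e$ are based on the reservation values of Weitzman [1979]. Immorlica et al. [2020] study costly inspection and information deadlocks in matching markets. To our knowledge, no earlier work relates the number of rotations to the rate of incentivized learning.

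## B Counterexamples: proofs of the lower bounds

### Proof of Theorem 4.1(a)

Put $m=r+1$, $w=1-\frac1{2m}$ and $p=(8T)^{-1/m}$. For $k=1,\dots,r$, create a *cell* with agents $x_k,x_k'$ and arms $a_k,a_k'$. Its four pairs have known quality $0$ and the following tastes (agent's, arm's).

| | $a_k$ | $a_k'$ |
|---|---|---|
| $x_k$ | $(2,w)$ | $(w,2)$ |
| $x_k'$ | $(w,2)$ | $(2,w)$ |

Add an agent $x_0$, an arm $a_{r+1}$, and $m$ *links* $e_k=(x_k,a_{k+1})$ for $k=0,\dots,r$. The links have zero tastes and independent Bernoulli($p$) qualities. No other pair is admissible.

**Step 1: all links are matched, or none is.** Fix $1\le k\le r$. Suppose that $e_{k-1}$ is matched and $e_k$ is not. Then $x_k$ and $x_k'$ compete for $a_k'$. If $x_k'$ is unmatched, $(x_k',a_k)$ blocks. Otherwise $x_k$ is unmatched and $(x_k,a_k')$ blocks.

Suppose instead that $e_k$ is matched and $e_{k-1}$ is not. Then $a_k$ and $a_k'$ compete for $x_k'$. If $a_k'$ is unmatched, $(x_k',a_k')$ blocks. Otherwise $a_k$ is unmatched and $(x_k,a_k)$ blocks.

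These pairs block at every $y\in\mathcal B$. The claim therefore holds for all stable matchings, and almost surely for all Bayesian stable policies.

**Step 2: the height is at most $r$.** Fix $y\in\mathcal B$. At most one stable matching contains all links, and it matches $x_0$. If it exists, every stable matching matches $x_0$, so it is the only one. Otherwise each stable matching picks one of the two perfect matchings in every cell. The stable matchings then form a subset of $\{0,1\}^r$ in the product order, where chains have at most $r+1$ elements.

**Step 3: links are rarely matched.** Let $X_t$ be the event that the links are matched at step $t$. By Step 1, the message of any endpoint of a link determines whether $X_t$ holds.

On $X_t$, agent $x_k$ strictly prefers $a_k$ to her link under every belief. So $a_k$ must not gain from her, given their two messages. Averaging over messages gives $\mathbb E[\mu_{e_{k-1}}\mid X_t]\ge w$ for $1\le k\le r$, whenever $\Pr[X_t]>0$. Likewise $a_r'$ strictly prefers $x_r$, which forces $\mathbb E[\mu_{e_r}\mid X_t]\ge w$.

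Given $X_t$, some link thus has quality $0$ with probability at most $m(1-w)=1/2$. Hence

$$\Pr[X_t]\le2\Pr[\text{all links have quality }1]=2p^m.$$

**Step 4: every matching without links is exposed to one.** In such a matching, some link has both endpoints at utility at most $w$. To see this, start from $x_0$, whose utility is $0$. If $a_1$ has utility at most $w$, take $e_0$. Otherwise $a_1$ is matched to $x_1'$, so $x_1$ has utility at most $w$, and we continue from $x_1$. The search succeeds at the latest at the unmatched arm $a_{r+1}$. If the link found has quality $1$, the instability is at least $1-w=1/(2m)$.

**Conclusion.** Let $G$ be the event that there is no pilot and no link is matched in steps $1,\dots,t$. Step 3 gives $\Pr[G]\ge\frac12-2Tp^m=\frac14$. The event $G$, and $M_t$ on that event, are determined by the platform's randomness and the rewards of pairs with known quality. They are therefore independent of the link qualities. Step 4 now gives $\mathbb E\,I(M_t,\mu)\ge\frac14\cdot p\cdot\frac1{2m}$. ∎

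### Proof of Theorem 4.1(b)

Let $\mu_1=1/2$, and let $\mu_2=1/2\pm\Delta$ with equal probabilities, where $\Delta=1/(2\sqrt T)$. Use standard Gaussian noise. Without the pilot, the laws of the observations in the two states have KL divergence at most $2\Delta^2T=1/2$. By Pinsker's inequality, the policy then misses the better arm with probability at least $1/4$ at each step. A miss has instability at least $\Delta$, and the pilot is absent with probability at least $1/2$. ∎

### Proof of Proposition 4.2

(a) Take one agent and two arms, with $\mu_1=1/2$ and $\mu_2$ distributed as Bernoulli($1/4$). Until arm 2 is matched, all messages are independent of $\mu_2$, so stability forces arm 1. By induction, arm 1 is always matched. The expected instability is $1/8$ at every step.

(b) For $k=1,2$, take the pairs $f_k=(x_0,a_k)$, $e_k=(x_k,a_k)$ and $g_k=(x_k,c_k)$. There are two equally likely states. In state $k$,

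$$\mu_{f_k}=0.9+\Delta,\quad \mu_{f_{3-k}}=0.9,\quad \mu_{e_k}=0.8,\quad \mu_{e_{3-k}}=0,\quad \mu_{g_1}=\mu_{g_2}=0.6,$$

where $\Delta=0.1/\sqrt T$. The noise is standard Gaussian.

If $e_k$ is matched and $g_k$ does not block, state $k$ has posterior probability at least $3/4$. But then $f_k$ has the strictly largest posterior mean, and it blocks. So neither $e_1$ nor $e_2$ is ever matched.

Without the pilot, Pinsker's inequality now bounds the total variation between the observations in the two states by $\Delta\sqrt T/2=0.05$. At most one of $f_1,f_2$ is matched, so at each step the policy fails to match the true state's $f_k$ with probability at least $0.475$. In that case $e_k$ blocks with gain at least $0.2$. The expected instability is at least $0.5\cdot0.475\cdot0.2>1/25$. ∎

## C Proofs of incentivized exploration for markets of height $r$

### C.1 Exploration plan proofs

**Proof of Lemma 3.2.** Use the tie-broken preferences. Start with $F_0=\emptyset$, and let $M_k$ be the agent-optimal stable matching at $y^{F_k}$.

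If $M_k$ meets $R$, stop. If it avoids $R$ and is stable at $z$, stop with case (i). Otherwise some pair $e$ blocks $M_k$ at $z$. The pairs of $M_k$ have the same qualities at $z$ and at $y^{F_k}$, so $e\in R\setminus F_k$. Put $F_{k+1}=F_k\cup\{e\}$. Then $e$ blocks $M_k$ at $y^{F_{k+1}}$, so $M_{k+1}\ne M_k$.

Suppose that $M_0,\dots,M_k$ all avoid $R$. By monotonicity they are all stable at $y$, and $M_{i+1}$ is stable at $y^{F_i}$. All agents therefore weakly prefer $M_i$ to $M_{i+1}$. This comparison involves only pairs outside $R$, so it also holds at $y$. We obtain a chain of $k+1$ stable matchings at $y$, which forces $k\le r$.

The process thus stops at some $k\le r+1$. If it does not stop with case (i), then $Q=M_k$ meets $R$. Take $F=Q\cap F_k$ if this set is nonempty, and otherwise let $F$ consist of one pair of $Q\cap R$. By monotonicity, $Q$ is stable at $y^F$. ∎

Algorithm 1 decides what to reveal using only revealed entries. Hence, conditionally on any record it reaches, the rows together with their qualities remain independent across pairs. Each has its posterior law given its own revealed entries. We use this fact throughout.

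**Lemma C.1.** *For every $e$, we have $\Pr[B_e]\le\epsilon\gamma^3$ and $\mathbb E|\mu_e-\nu_{e,J}|\le\epsilon$.*

*Proof.* Fix $j\ge1$, and let $n=2^j-1\ge2^{j-1}$. Let $\bar\mu$ be the average of the first $n$ entries of row $e$. The variable $Y=\sqrt n(\mu_e-\bar\mu)$ is 1-sub-Gaussian, so $\mathbb E\exp(Y^2/4)\le\sqrt2$.

Let $Y'$ be the conditional expectation of $Y$ given these entries. Then $\sqrt n(\mu_e-\nu_{e,j})=Y-Y'$. Convexity and Jensen's inequality give

$$\mathbb E\exp\big((Y-Y')^2/16\big)\le\tfrac12\mathbb E\exp(Y^2/4)+\tfrac12\mathbb E\exp(Y'^2/4)\le\sqrt2.$$

Thus $\Pr[|\mu_e-\nu_{e,j}|>s_j]\le\sqrt2\exp(-ns_j^2/16)\le\epsilon\gamma^3/J$. Level $0$ cannot fail because $s_0\ge1$, so a union bound proves the first claim.

The posterior mean has mean squared error at most that of $\bar\mu$, which is at most $1/n$. Taking $j=J$ proves the second claim. ∎

**Proof of Lemma 3.3.** Condition on $H$ throughout. We first analyze one pair $e\in F$ and drop it from the notation.

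Let $\mathcal G_i$ be the information in its row up to level $\max\{i,\ell_e\}$, and put $\bar\nu=\mathbb E[\mu\mid\mathcal G_j]$. The sequence $(U_i)$ is a martingale in $[0,1]$ with $U_0=\epsilon$. By Jensen's inequality,

$$\bar\nu-z\ \le\ U_j\ \le\ \mathbb E[(\mu-z)_+\mid\mathcal G_j].\tag{3}$$

Step 1 of Algorithm 1 ensures $\Pr[B]\le\gamma^3$. Outside $B$ we have $|\mu-\bar\nu|\le s_j$.

Define the events

$$S=\{U_i\ge\theta_i\text{ for all }i\le j\},\qquad W=\{U_i\ge\theta_i\text{ for all }i\le J\},$$

and let $a=\Pr[S]$ and $p=\Pr[W]$. On $W$ we have $U_J=\nu_J-z\ge\gamma$, so

$$g:=\mathbb E[\mathbf 1_W(\mu-z)]=\mathbb E[\mathbf 1_WU_J]\ge\gamma p.\tag{4}$$

Stop the martingale at the first $i>j$ with $U_i<\theta_i$, or at $J$ if there is none. On $S\setminus W$ its stopped value is below $\theta_{j+1}$. Optional stopping gives

$$\mathbb E[\mathbf 1_SU_j]\le g+\theta_{j+1}(a-p).\tag{5}$$

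We derive three estimates from this.

*Good news.* Since $U_j\ge\theta_j$ on $S$, inequality (5) gives $g\ge\gamma a$. The case $j=0$, where $a=1$, shows that $p\ge g\ge\gamma$. Hence $a\ge p\ge\gamma$ for every $j$.

*Survival.* By (3), $\mu-z\le U_j+s_j+\mathbf 1_B$. Therefore $g\le\mathbb E[\mathbf 1_WU_j]+ps_j+\gamma^3$. Substituting in (5) gives

$$\gamma(a-p)\le\mathbb E[\mathbf 1_{S\setminus W}(U_j-\theta_{j+1})]\le ps_j+\gamma^3.$$

Since $\gamma^3\le\gamma a/2$ and $\gamma\le s_j$, we obtain $p\ge\kappa_ja$.

*Deficit.* On the event $S\cap\{z-\bar\nu>s_j\}$, inequality (3) gives $\gamma\le U_j\le\Pr[B\mid\mathcal G_j]$. By Markov's inequality, this event has probability at most $\gamma^2\le s_ja$. Consequently

$$\mathbb E[\mathbf 1_S(z-\mu)]=\mathbb E[\mathbf 1_S(z-\bar\nu)]\le2s_ja.$$

Now restore the subscripts. We have $A_j=\bigcap_{f\in F}S_f$ and $A_J=\bigcap_{f\in F}W_f$, and different rows are independent. The left side of (1) therefore equals $g_e\prod_{f\ne e}p_f$. By (4), this is at least $\gamma\Pr[A_J]$. By the good news and survival estimates, it is also at least $\gamma\kappa_j^{|F|-1}\prod_fa_f\ge\gamma\kappa_j^{m-1}\Pr[A_j]$.

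Multiplying the deficit estimate by $\prod_{f\ne e}a_f$ gives (2). ∎

### C.2 Hidden exploration proofs

**Proof of Proposition 3.4.**

**The policy is well defined.** By induction, at the start of wave $q$ the platform knows $H$ for every value of $Z$. If $Z\le q$, it also knows the outcome of the current experiment, and hence whether $A_J$ holds. A learning platform knows whether $A_j$ holds when stage $j$ begins. If it does hold, the chosen block supplies $2^j$ rewards of every pair in $F\subseteq Q$. So by the end of the wave, the experiment is complete whenever $Z\le2q$.

The filler probability lies in $[0,1]$, since

$$\Pr[X\mid H]\le q(\phi_j+1/D_j)\le\phi_j.$$

**Trial messages are stable.** Condition on $H$. The event $X$ depends only on the rows in $F$ and on independent randomness. Hence $\mathbb E[\mu_e\mid X]=\nu_e(H)$ for $e\notin F$. For $e\in F$,

$$\frac1q\,\mathbb E[\mathbf 1_X(\mu_e-z_e)]=c\,\mathbb E[\mathbf 1_{A_J}(\mu_e-z_e)]-\frac1{D_j}\mathbb E[\mathbf 1_{A_j}(z_e-\mu_e)].$$

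We bound the right side using Lemma 3.3 and $\gamma=4s_j\kappa_j$.

- If $c=1$, it is at least $(\gamma\kappa_j^{m-1}-2s_j\kappa_j^m)\Pr[A_j]\ge0$.
- If $c<1$, it is at least $\gamma\phi_j-2s_j/D_j=2s_j/D_j\ge0$.

The posterior mean is thus at least $z$ on $F$ and equal to $\nu(H)$ elsewhere. Since $Q\supseteq F$ is stable at $\nu(H)^F$, monotonicity shows that it is stable at this posterior mean.

**The other messages are stable.** The opening steps and the filler messages are stable by construction. Consider the default message. Given $H$, the trial event leaves the means outside $F$ unchanged. It raises the means on $F$, because $z_e>\nu_e(H)$ there. Hence

$$\mathbb E[\mu_e\mid H,\text{default}]=\mathbb E[\mu_e\mid H,X^c]\le\nu_e(H),$$

with equality for $e\in M^\circ$, since $F\cap M^\circ=\emptyset$. This also holds when $X$ is empty.

The default message has probability $1-\phi_j$ for every $H$. Averaging over $H$ therefore gives $\mathbb E[\mu_e\mid\text{default}]\le\mathbb E\mu_e$, with equality on $M^\circ$. By monotonicity, $M^\circ$ is stable at this posterior mean.

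**Length and regret.** We have $J=O(\Lambda)$ and $1/\kappa_j\le C'\Lambda^{3/2}2^{-j/2}/\epsilon$ for an absolute constant $C'$. Since $m\ge2$,

$$2^jD_j\le2^{j+1}\kappa_j^{-m}\le2(C'\Lambda^{3/2}/\epsilon)^m.$$

The epoch has $2^J-1+N^2JL\sum_{j<J}2^jD_j$ steps, which proves item 1.

At each step of stage $j$, the policy departs from $M^\circ$ with probability at most $\phi_j$. A departure costs at most $3$. The total cost of departures is at most

$$3N^2JL\sum_{j<J}2^jD_j\phi_j=3N^2JL\sum_{j<J}\frac{2^j}{\kappa_j}=O(N^2L\Lambda^{5/2}\epsilon^{-2}).$$

This proves item 2.

**The output.** Under either stopping rule, $M^+$ is stable at $\nu(H)$ for the final record $H$. For step 2 of Algorithm 1, this follows from monotonicity.

By Lemma C.1 and Doob's maximal inequality, the posterior probability of $B_e$ exceeds $\gamma^3$ at some level with probability at most $\epsilon$. So the plan stops in step 1 with probability at most $N^2\epsilon$. This contributes at most $3N^2\epsilon$ to the expected instability.

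Otherwise $M^+$ is stable at $z$, and so

$$I(M^+,\mu)\le\sum_{e\notin M^+}(\nu_{e,J}-z_e)_++\sum_{e\in M^+}(z_e-\nu_{e,J})_++\sum_{e\in E}|\mu_e-\nu_{e,J}|.$$

Given $H$, each term of the first sum has mean at most $\epsilon$, by the choice of $z_e$. For $e\in M^+$ we have $z_e=\nu_e(H)$. The variable $\nu_{e,J}-z_e$ then has conditional mean zero, so its negative part also has mean at most $\epsilon$. The last sum has unconditional mean at most $N^2\epsilon$, by Lemma C.1. Adding the contributions gives $5N^2\epsilon$. ∎

**Proof of Theorem 3.1.** Set

$$\epsilon=2C_0(\ln T)^{5/2}(N^2L/T)^{1/m}.$$

If $\epsilon>1/2$, always propose a matching that is stable at $\mathbb E\mu$. Both bounds then follow from $I\le3$.

Otherwise, note that $\epsilon\ge T^{-1/2}$, so $\ln(1/\epsilon)\le\ln T$. By Proposition 3.4, an epoch of accuracy $\epsilon'\in[\epsilon,1/2]$ has length at most $\frac T4(\epsilon/\epsilon')^m$.

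(a) Run one epoch of accuracy $\epsilon$. From then on, broadcast its final record and propose $M^+$. This gives $\mathbb E\,I(M_T,\mu)\le5N^2\epsilon$.

(b) Run epochs of accuracies $\epsilon_k=2^{-k}$ for $k=1,2,\dots$, as long as $\epsilon_k\ge\epsilon$. Use the same $Z$ and a fresh table in each epoch. Take the output of one epoch as the default matching of the next, and append the final records of all completed epochs to every broadcast. After the last epoch, keep proposing its output.

The appended records are independent of $Z$. Conditionally on them, the qualities are independent and supported in $\mathcal B$, and the default matching is stable at their mean. Proposition 3.4 therefore applies conditionally to each epoch, and the policy is Bayesian stable. The epochs together take at most $T$ steps, and their tables have $O(\epsilon^{-2})=O(T)$ entries per pair.

The default matching of epoch $k$ has expected instability at most $10N^2\epsilon_k$. For $k=1$ this holds because $I\le3$. The last output has expected instability at most $10N^2\epsilon$. The regret is thus at most

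$$\sum_k\frac T4\Big(\frac{\epsilon}{\epsilon_k}\Big)^m10N^2\epsilon_k\;+\;\sum_kC_0N^2L(\ln T)^{5/2}\epsilon_k^{-2}\;+\;10N^2\epsilon T.$$

The first sum is geometric and at most $4N^2\epsilon T$. The second is at most $2C_0N^2L(\ln T)^{5/2}\epsilon^{-2}$. This is at most $\epsilon T$, because $m\ge3$ gives

$$\epsilon^3\ge\epsilon^m\ge2C_0(\ln T)^{5/2}N^2L/T.$$

The regret is therefore at most $15N^2\epsilon T=30C_0T\psi_m$. ∎
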